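\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A note on the smallest valid critical value of the score confidence set for an average of local average treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The score confidence set for a local average treatment effect is valid under arbitrarily weak instruments, and Smucler, Lanni and Masip showed that at a fixed law it is asymptotically as short as the Wald interval. We determine how much of this survives for the average of the effects in $J$ independent experiments, when the norm of the $J$ score statistics is profiled and compared with a non-random critical value.
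If endogeneity is unrestricted, the normal critical value fails to be uniformly asymptotically valid for every $J\geq 3$ and at every level.
If the endogeneity correlations are bounded in absolute value by a fixed $\rho\in(0,1]$, and $\alpha<1/2$, the smallest critical value that guarantees asymptotic coverage $1-\alpha$ is
$$
\sqrt{\rho}\,J^{1/4}-\sqrt{(\log J)/2}+z_{1-\alpha}/2+o(1).
$$
Here the sample size tends to infinity first, and then $J$. The projection method uses a critical value of order $J^{1/2}$.
As a consequence, every valid confidence set defined by a fixed acceptance region for the absolute score statistics is, at some fixed law, longer than the Wald interval by a factor of order at least $J^{1/4}$. The profiled set attains this order.
\end{abstract}

\section{Introduction}

Encouragement experiments are often repeated across markets or sites. For example, \cite{slm} analyse 22 experiments on one promotion and 40 on another. A firm deciding whether to keep a promotion will want a confidence set for the average of the corresponding local average treatment effects, and the encouragement may be a weak instrument in any of the experiments.

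For one experiment there is an attractive solution. Inverting the score test based on the nonparametric influence function gives a set that is uniformly valid under weak instruments \citep{ma}, as does the test of \cite{ar} in linear models. \cite{slm} proved that this set is unbounded essentially only when the first stage is insignificant, and that at a fixed law its endpoints are within $O_P(1/n)$ of those of the efficient Wald interval. Thus one critical value, the normal quantile, delivers both robustness and efficiency.

The natural extension to $J$ experiments minimises the sum of the squared score statistics over all effects with a hypothesised average. With strong instruments the minimum is asymptotically $\chi^2_1$ \citep{sw}. The $\chi^2_J$ critical value is always safe; this is the projection method \citep{dt}. \cite{gkmc} showed that, in homoskedastic linear models, the smaller number of degrees of freedom remains valid under weak instruments. Their argument needs a Kronecker covariance structure, which a stack of separate experiments does not have, and \cite{lee15} showed that the conclusion can fail without it. The bounds of \cite{am} improve on projection when the null hypothesis has bounded curvature, but no uniform curvature bound is available here. \cite{bn} showed that the $\chi^2_1$ critical value remains valid for certain hyperbolas in the plane, including highly curved ones. Finally, \cite{srr} discuss the difficulty of extending score inversion beyond a single ratio, and resort to a union bound. To our knowledge, not even the order of magnitude of the critical value needed for an average of effects was known.

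This note makes three contributions. First, we show that the normal critical value is invalid for every $J\geq 3$ when endogeneity is unrestricted. The counterexample consists of copies of the simulation design of \cite{slm}, with a different first-stage constant and a little added noise. Second, and this is the main result, we find the smallest valid non-random critical value up to an error that vanishes as $J\to\infty$, for every $\alpha<1/2$ and every fixed positive bound on endogeneity. It grows like $J^{1/4}$. Hence the worst-case coverage of the normal critical value tends to zero, while projection is too conservative by a factor of order $J^{1/4}$. Third, we show that no other fixed acceptance region for the absolute score statistics has a smaller worst-case diameter relative to the Wald interval.

\section{Setup}\label{sec:setup}

Let $O=(Y,A,Z,X)$ consist of an outcome, a binary treatment, a binary instrument and covariates, with law $P$. Put
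$$
\psi_a=\frac{2Z-1}{P(Z\mid X)}\{A-E_P(A\mid Z,X)\}+E_P(A\mid Z=1,X)-E_P(A\mid Z=0,X),
$$
define $\psi_b$ in the same way with $Y$ in place of $A$, and let $\psi=(\psi_a,\psi_b)^\top$. Under the assumptions of \cite{ia}, imposed conditionally on $X$, the local average treatment effect is $\varphi(P)=E_P\psi_b/E_P\psi_a$. We measure endogeneity by
$$
r(P)=\mathrm{corr}_P\{\psi_a,\ \psi_b-\varphi(P)\psi_a\}.
$$

We observe $J$ independent experiments. The $j$th has $n$ independent observations with law $P_j$, and the target is
$$
\tau=\frac1J\sum_{j=1}^J\varphi(P_j).
$$
Other known non-zero weights can be absorbed by rescaling the outcomes. Within each experiment, let $\widehat\psi$ be $\psi$ with estimated nuisance functions, and let $\mathbb P_{j,n}$ be the empirical mean. Write
$$
\xi_j=\sqrt n\,\mathbb P_{j,n}\widehat\psi,\qquad V_j=\mathbb P_{j,n}\widehat\psi\widehat\psi^\top .
$$
The pairs $(\xi_j,V_j)$ are assumed independent across $j$. We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_V^2=w^\top Vw$, $\Phi$ for the standard normal distribution function and $z_q=\Phi^{-1}(q)$.

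To study uniformity we let the laws $P_{j,n}$ depend on $n$, which may run through any infinite set of integers. For $\rho\in(0,1]$, we call a sequence of laws and nuisance estimators \emph{$\rho$-regular} if it satisfies the following condition.

\begin{condition}\label{cond}
For each $j$:
\begin{enumerate}
\item $E_{P_{j,n}}\psi_a\neq0$, the mean of $\psi$ converges to a vector $m_j$, and its covariance matrix converges to an invertible matrix $\Sigma_j$;
\item $\xi_j-\sqrt nE_{P_{j,n}}\psi$ converges in distribution to $N(0,\Sigma_j)$, and $V_j$ converges in probability to $\Sigma_j+m_jm_j^\top$;
\item $\limsup_n|r(P_{j,n})|\leq\rho$.
\end{enumerate}
\end{condition}

The condition restricts neither the strength of the instruments nor the size of the effects. Part 2 is the usual conclusion of the double machine learning rate conditions \citep{dml,ma}. It follows from part 1 when $\psi$ is uniformly bounded and the true nuisance functions are used. Part 3 is vacuous for $\rho=1$.

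\section{The profiled score confidence set}\label{sec:set}

The score statistic of experiment $j$ is $S_j(\theta)=(\xi_{j,b}-\theta\xi_{j,a})/\|(-\theta,1)\|_{V_j}$. For a critical value $c>0$, define
$$
C_n(c)=\Big\{\frac1J\sum_{j=1}^J\theta_j:\ \sum_{j=1}^JS_j(\theta_j)^2\leq c^2\Big\}.
$$
For $J=1$ and $c=z_{1-\alpha/2}$ this is the score confidence set. The doubly robust estimate, its standard error and the absolute first-stage statistic are
\begin{equation}\label{eq:wald}
\widehat\varphi_j=\frac{\xi_{j,b}}{\xi_{j,a}},\qquad
\varsigma_j=\frac{\|(-\widehat\varphi_j,1)\|_{V_j}}{|\xi_{j,a}|},\qquad
f_j=\frac{|\xi_{j,a}|}{V_{j,aa}^{1/2}}.
\end{equation}
Let $W_n(c)$ be the Wald interval with centre $J^{-1}\sum_j\widehat\varphi_j$ and half-length $c\|\varsigma\|/J$. The description of the score set given by \cite{slm} extends to every $J$.

\begin{proposition}\label{prop}
Suppose that each $V_j$ is invertible and each $\xi_{j,a}$ is non-zero, and let $f=\min_jf_j$.
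\begin{enumerate}
\item If $f<c$, then $C_n(c)$ is unbounded. If $f_j^2+f_k^2<c^2$ for some $j\neq k$, then $C_n(c)=\mathbb R$.
\item If $f>c$, then $W_n\{c/(1+c/f)\}\subseteq C_n(c)\subseteq W_n\{c/(1-c/f)\}$.
\end{enumerate}
\end{proposition}

At fixed laws satisfying Condition \ref{cond}, $f$ is of order $\sqrt n$ and $\|\varsigma\|$ is of order $1/\sqrt n$. The extreme points of $C_n(c)$ are then within $O_P(1/n)$ of those of $W_n(c)$, and
\begin{equation}\label{eq:ratio}
\frac{\mathrm{diam}\,C_n(c)}{\mathrm{diam}\,W_n(z_{1-\alpha/2})}\to\frac{c}{z_{1-\alpha/2}}\quad\text{in probability}.
\end{equation}
The cost of robustness is therefore determined by how small $c$ can be. Define the worst-case asymptotic coverage and the smallest valid critical value by
$$
\Pi_J(c,\rho)=\inf\ \liminf_{n}P\{\tau\in C_n(c)\},\qquad
c_J(\rho)=\inf\{c:\Pi_J(c,\rho)\geq1-\alpha\},
$$
where the first infimum is over $\rho$-regular sequences. If $c>c_J(\rho)$, then $C_n(c)$ is uniformly asymptotically valid over any model in which every sequence has a $\rho$-regular subsequence. Fixed laws show that $c_J(\rho)\geq z_{1-\alpha/2}$. Evaluating the statistics at the true effects shows that $c_J(\rho)^2$ is at most the $1-\alpha$ quantile of $\chi^2_J$. The two bounds agree for $J=1$, which is why robustness is free in a single experiment.

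\section{Failure of the normal critical value}\label{sec:three}

All our lower bounds use $J$ copies of one design. Let $U,X\sim N(0,1)$, $Z\sim\mathrm{Bernoulli}(1/2)$ and a uniform random sign $U'$ be independent. For constants $\mu,\gamma>0$ and large $n$, set
\begin{equation}\label{eq:design}
A=I\{\pi_nZI\{X>0\}+U>0\},\qquad Y=2\,\mathrm{sign}(U)+2\gamma U',\qquad \Phi(\pi_n)=\frac12+\frac{2\mu}{\sqrt n}.
\end{equation}
With $\gamma=0$ this is the family simulated by \cite{slm}; the noise makes the limiting covariance matrix invertible. The instrument is randomized, monotonicity and the exclusion restriction hold, and the outcome is bounded. Moreover $\tau=0$ and $E\psi_a=\mu/\sqrt n$. We use the true nuisance functions, or any estimators satisfying part 2 of Condition \ref{cond}.

\begin{theorem}\label{theo:three}
Fix $J\geq3$ and $c>0$. In the design \eqref{eq:design},
$$
\limsup_{\gamma\downarrow0}\ \limsup_{n\to\infty}P\{\tau\in C_n(c)\}\leq p(\mu,c)
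$$
for a function $p$ which satisfies, as $\mu\to\infty$,
\begin{equation}\label{eq:expansion}
p(\mu,c)=2\Phi(c)-1-c\,\Phi'(c)\times
\begin{cases}
\dfrac{8}{3\mu^4}+o(\mu^{-4}),&J=3,\\[3mm]
\dfrac{(J-1)(J-3)}{J\mu^2}+O(\mu^{-4}),&J\geq4.
\end{cases}
\end{equation}
Moreover, $c_J(1)>z_{1-\alpha/2}$ for every $\alpha\in(0,1)$.
\end{theorem}

By \eqref{eq:ratio}, when $J\geq 3$ and $\rho=1$, no constant $c$ makes $C_n(c)$ both uniformly valid and asymptotically as short as the Wald interval.

The term of order $\mu^{-2}$ is a curvature correction of the classical Bartlett type. It vanishes at $J=3$, so that this case is decided by the next term, and the shortfall exhibited there is very small. To indicate the scale for larger $J$, the displayed correction equals $0.041$ when $J=40$, $c=1.96$ and $\mu=10$, that is, with first-stage $F$ statistics near 100. The example does not extend to $J=2$. There the surface that appears in the proof is a rectangular hyperbola, a case in which \citet[Section 4.1]{bn} show that the normal critical value is valid.

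\section{Asymptotic behaviour of the smallest valid critical value}\label{sec:main}

We now state the main result. Since $\Pi_J$ is itself a limit in $n$, the result concerns the iterated limit in which $n\to\infty$ before $J\to\infty$.

\begin{theorem}\label{theo:main}
Fix $\rho\in(0,1]$ and $s\in\mathbb R$, and let $c=\sqrt\rho\,J^{1/4}-\sqrt{(\log J)/2}+s$. Then
$$
\limsup_{J\to\infty}\Pi_J(c,\rho)\leq\Phi(2s),\qquad\text{and}\qquad\lim_{J\to\infty}\Pi_J(c,\rho)=\Phi(2s)\ \text{ if }s>0.
$$
Consequently, for each fixed $\alpha\in(0,1/2)$,
$$
c_J(\rho)=\sqrt\rho\,J^{1/4}-\sqrt{\frac{\log J}{2}}+\frac{z_{1-\alpha}}{2}+o(1)\qquad\text{as }J\to\infty.
$$
\end{theorem}

Letting $s\to-\infty$ shows that $\Pi_J(z_{1-\alpha/2},\rho)\to0$, however small the fixed bound $\rho$ is. We do not quantify the $o(1)$ term, so the expansion should not be used as a critical value for a given $J$.

The three terms can be understood as follows. Suppose that all instruments have strength $\mu$. The minimisation has two ways of reaching the true average. It can move every effect slightly. This costs about the absolute Wald statistic, which is centred near $\rho\sqrt J/\mu$ because the small biases of the ratio estimators accumulate, as in \cite{ns}. Alternatively, it can make one effect very large. This costs the smallest first-stage statistic, about $\mu-\sqrt{2\log J}$. The least favourable $\mu$ just closes the second route, and so $c$ solves
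$$
(c+\sqrt{2\log J})(c-z_{1-\alpha})=\rho\sqrt J.
$$
The main work in the proof is to show that unequal strengths, variances and correlations cannot do worse.

In the least favourable design the first-stage $F$ statistics are about $\rho\sqrt J$. With high probability every individual score set is then bounded and close to its Wald interval. Thus unboundedness, which \cite{slm} propose to read as a warning about weak instruments, gives no warning of this failure.

One might try to avoid the loss by replacing the ball with another region. For a closed non-random set $K\subseteq[0,\infty)^J$, not depending on $n$, let
$$
C_n^K=\Big\{\frac1J\sum_{j=1}^J\theta_j:\ (|S_1(\theta_1)|,\dots,|S_J(\theta_J)|)\in K\Big\}.
$$
This class contains the union bound with any allocation of $\alpha$, and the usual rules for combining the $J$ two-sided $p$-values.

\begin{corollary}\label{coro}
Suppose that $\liminf_nP(\tau\in C_n^K)\geq1-\alpha$ along every $\rho$-regular sequence. Take any fixed laws satisfying Condition \ref{cond}, and any $0<c<c_J(\rho)$. After multiplying the outcome of each experiment (and hence $\widehat\psi_b$) by a suitable positive constant,
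$$
P\Big\{\mathrm{diam}\,C_n^K>\frac{c}{z_{1-\alpha/2}}\,\mathrm{diam}\,W_n(z_{1-\alpha/2})\Big\}\to1 .
$$
\end{corollary}

Together with \eqref{eq:ratio}, this shows that $c_J(\rho)/z_{1-\alpha/2}$ is the infimum of the worst-case diameter ratio over valid sets in the class. The corollary does not cover critical values chosen from the data. For instance, one may switch to $z_{1-\alpha/2}$ when $f$ exceeds a threshold that diverges slowly with $n$. In the design \eqref{eq:design}, however, such a rule uses its fallback critical value with probability tending to one, so the lower bounds in Theorems \ref{theo:three} and \ref{theo:main} apply to that value.

\section*{Appendix}

The proofs rest on the following comparison of the score and Wald statistics. It is closely related to the exact identity between them used by \cite{lmmp}.

\begin{lemma}\label{lem:sw}
Let $\xi_a\neq0$ and let $V$ be positive semidefinite. Define $S,\widehat\varphi,\varsigma$ and $f\in(0,\infty]$ from $(\xi,V)$ as in Section \ref{sec:set}, and suppose $\varsigma>0$. For every $v$ at which the middle term is defined,
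$$
\frac{|v|}{1+|v|/f}\leq|S(\widehat\varphi-\varsigma v)|\leq\frac{|v|}{\big|1-|v|/f\big|}.
$$
The middle term is defined whenever $|v|\neq f$.
\end{lemma}

\begin{proof}
Let $w=(-\widehat\varphi,1)$. The numerator of $S(\widehat\varphi-\varsigma v)$ has absolute value $|v|\|w\|_V$. The denominator is $\|w+\varsigma v(1,0)\|_V$, and $\|\varsigma v(1,0)\|_V=\|w\|_V|v|/f$. Apply the triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
We have $S_j(\widehat\varphi_j)=0$, and $|S_j(\theta)|\to f_j$ as $|\theta|\to\infty$. For part 1, send one $\theta_j$ to infinity, or send $\theta_j$ and $\theta_k$ to infinity with any prescribed sum, and keep the others at their estimates.

For part 2, write $\theta_j=\widehat\varphi_j-\varsigma_jv_j$. The averages obtained from $\|v\|\leq c'$ form $W_n(c')$. If $\sum_jS_j(\theta_j)^2\leq c^2$, Lemma \ref{lem:sw} gives $|v_j|\leq|S_j(\theta_j)|/(1-c/f)$, which proves the second inclusion. If $\|v\|\leq c/(1+c/f)$, it gives $|S_j(\theta_j)|\leq|v_j|(1+c/f)$, which proves the first.
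\end{proof}

We next introduce the limiting problem. Let $(G_j,H_j)$ be independent bivariate normal vectors with standard marginals and correlations $r_j\in[-1,1]$. Given numbers $b_j\geq0$ and a unit vector $a$, define
\begin{equation}\label{eq:Q}
\cS_j(y)=\frac{G_j-y(1+b_jH_j)}{(1-2r_jb_jy+b_j^2y^2)^{1/2}},\qquad
Q=\inf\Big\{\Big(\sum_j\cS_j(y_j)^2\Big)^{1/2}:\ a^\top y=0\Big\},
\end{equation}
where points at which a denominator vanishes are excluded. Here $1/b_j\in(0,\infty]$ represents the strength of the $j$th instrument.

\begin{lemma}\label{lem:design}
Let $r=(1+\gamma^2)^{-1/2}$. The design \eqref{eq:design} is $r$-regular, and
$\limsup_nP\{\tau\in C_n(c)\}\leq P(Q\leq c)$, where $a_j=J^{-1/2}$, $b_j=1/\mu$ and $r_j=r$.
\end{lemma}

\begin{proof}
We have $\psi_b=2(2Z-1)Y$, while $\psi_a$ is bounded and converges in $L^2$ to $(2Z-1)\mathrm{sign}(U)$. Hence $\Sigma_{aa}=1$, $\Sigma_{ab}=4$ and $\Sigma_{bb}=16/r^2$. This gives regularity, and $\xi_j$ converges in distribution to $(\mu+H_j,4G_j/r)$. At this limit, $S_j\{4y/(r\mu)\}=\cS_j(y)$.

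The statistic $S_j(\theta)$ depends on $\theta$ only through the direction of $(-\theta,1)$. It is therefore continuous in $(\xi_j,V_j)$, uniformly in $\theta$, when $V_j$ is invertible. So the infimum of $\{\sum_jS_j(\theta_j)^2\}^{1/2}$ over $\sum_j\theta_j=0$ converges in distribution to $Q$. The portmanteau theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:three}]
Define
$$
M_\mu=\Big\{x\in\mathbb R^J:\ x_j\neq-\mu\text{ for all }j,\ \sum_j\frac{x_j}{\mu+x_j}=0\Big\},\qquad
p(\mu,c)=P\{\mathrm{dist}(G,M_\mu)\leq c\}.
$$

\emph{Step 1: the bound on the coverage.} In Lemma \ref{lem:design}, write $H_j=rG_j+(1-r^2)^{1/2}G_j'$ with $G'$ standard normal and independent of $G$. We claim that $\liminf_{r\uparrow1}Q\geq\mathrm{dist}(G,M_\mu)$.

Take $r\uparrow1$ along a sequence, with nearly minimising vectors $y$. The $\cS_j(y_j)$ are bounded, because $Q\leq\|G\|$. Pass to a subsequence along which each $y_j$ converges in $[-\infty,\infty]$. Its limit is not $\mu$, since the numerator of $\cS_j$ would then tend to $-\mu$ and the denominator to zero. Hence $x_j=\mu y_j/(\mu-y_j)$ has a finite limit, and \eqref{eq:Q} gives $|\cS_j(y_j)|-|G_j-x_j|\to0$. This includes the case $|y_j|\to\infty$, in which both terms tend to $|G_j+\mu|$. Finally $x\in M_\mu$, because $x_j/(\mu+x_j)=y_j/\mu$. This proves the claim. Fatou's lemma now gives the first assertion of the theorem.

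\emph{Step 2: expansion of $p$.} We use the tube coordinates of \cite{weyl}. Put $\epsilon=1/\mu$ and $\nu=J^{-1/2}(1,\dots,1)$. Near the origin, $M_1$ is a graph $\{x+h(x)\nu:x\perp\nu\}$, where $h$ is analytic and $h(x)=\|x\|^2/\sqrt J+O(\|x\|^3)$. Since $M_\mu=\mu M_1$, the corresponding part of $M_\mu$ is the graph of $h_\epsilon(x)=h(\epsilon x)/\epsilon$. Put
$$
w_\epsilon=(1+\|\nabla h_\epsilon\|^2)^{1/2},\qquad
g_\epsilon=\frac{h_\epsilon-x^\top\nabla h_\epsilon}{w_\epsilon},\qquad
\mathcal K_\epsilon=\frac{(I+\nabla h_\epsilon\nabla h_\epsilon^\top)^{-1}\nabla^2h_\epsilon}{w_\epsilon},
$$
with derivatives taken in $\nu^\perp$. Consider the map
$$
(x,t)\mapsto x+h_\epsilon(x)\nu+t\,\frac{\nu-\nabla h_\epsilon(x)}{w_\epsilon(x)},\qquad \|x\|\leq\log\mu,\quad|t|\leq\log\mu .
$$
By the tubular neighbourhood theorem for $M_1$ at the origin, for large $\mu$ this map is injective, the image of $(x,t)$ is at distance $|t|$ from $M_\mu$, and the range contains the centred ball of radius $(\log\mu)/2$. The vector $G$ falls outside this ball with probability $o(\epsilon^k)$ for every $k$.

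The map has Jacobian $w_\epsilon\det(I-t\mathcal K_\epsilon)$, and the image point has squared norm $\|x\|^2+t^2+h_\epsilon^2+2tg_\epsilon$. In the coordinates $(x,t)$, the density of $G$ is thus the standard normal density multiplied by
\begin{equation}\label{eq:factor}
\exp(-h_\epsilon^2/2-tg_\epsilon)\,w_\epsilon\det(I-t\mathcal K_\epsilon).
\end{equation}
Expand \eqref{eq:factor} to order four in $\epsilon$. The coefficients are polynomials in $(x,t)$, and the remainder is uniformly $O(\epsilon^5\log^C\mu)$ for some $C$. Integrating out $x$, we obtain polynomials $q_k$ such that
\begin{equation}\label{eq:series}
p(\mu,c)=\int_{-c}^c\Phi'(t)\Big\{1+\sum_{k=1}^4\epsilon^kq_k(t)\Big\}dt+o(\epsilon^4),\qquad 0<c\leq\infty .
\end{equation}
These polynomials have three properties.
\begin{itemize}
\item Taking $c=\infty$ shows that $\int\Phi'q_k=0$.
\item The factor \eqref{eq:factor} is unchanged by $(\epsilon,x,t)\mapsto(-\epsilon,-x,-t)$. So $q_k$ has the parity of $k$.
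\item We have $g_\epsilon=-\epsilon\|x\|^2/\sqrt J+O(\epsilon^2)$ and $\mathcal K_\epsilon=2\epsilon I/\sqrt J+O(\epsilon^2)$. So $q_k$ has degree at most $k$, and its coefficient of $t^k$ is the coefficient of $u^k$ in
\begin{equation}\label{eq:top}
E\{\exp(u\chi^2_{J-1}/\sqrt J)\}\,(1-2u/\sqrt J)^{J-1}=(1-2u/\sqrt J)^{(J-1)/2}.
\end{equation}
\end{itemize}
It follows that $q_1$ and $q_3$ do not contribute to \eqref{eq:series}, and that
$$
q_2(t)=\frac{(J-1)(J-3)}{2J}(t^2-1).
$$
Since $\int_{-c}^c(t^2-1)\Phi'(t)dt=-2c\Phi'(c)$, this proves \eqref{eq:expansion} for $J\geq4$.

\emph{Step 3: three experiments.} For $J=3$, \eqref{eq:top} is linear in $u$. Hence $q_2=0$ and $q_4(t)=q_4(0)(1-t^2)$. It remains to find $q_4(0)$, the coefficient of $\epsilon^4$ in the normal expectation of $\exp(-h_\epsilon^2/2)w_\epsilon$.

For $x\perp\nu$ put $R=\sum_jx_j^2$ and $L=\sum_jx_j^3$. Then $\sum_jx_j^4=R^2/2$, $\|\nabla L\|^2=3R^2/2$ and $x^\top\nabla L=3L$. With $u=h/\sqrt3$, the equation of $M_1$ reads
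$$
3u-(R+3u^2)+(L+3uR)-R^2/2=O(\|x\|^5).
$$
Therefore $h_\epsilon=(\epsilon R-\epsilon^2L-\epsilon^3R^2/6)/\sqrt3+O(\epsilon^4)$ and, up to $O(\epsilon^5)$,
$$
3h_\epsilon^2=\epsilon^2R^2-2\epsilon^3RL+\epsilon^4\Big(L^2-\frac{R^3}{3}\Big),\qquad
3\|\nabla h_\epsilon\|^2=4\epsilon^2R-12\epsilon^3L-\frac76\epsilon^4R^2 .
$$
The coefficient of $\epsilon^4$ in $\exp\{-h_\epsilon^2/2+\frac12\log(1+\|\nabla h_\epsilon\|^2)\}$ is thus
$$
-\frac{L^2}6+\frac{R^3}{18}-\frac{23R^2}{36}+\frac12\Big(\frac{2R}3-\frac{R^2}6\Big)^2
=\frac{R^4}{72}-\frac{R^3}{18}-\frac{5R^2}{12}-\frac{L^2}{6}.
$$
For standard normal $x$ in the plane $\nu^\perp$ we have $ER^k=2^kk!$. Also $L=R^{3/2}\cos(3\vartheta)/\sqrt6$ for a uniform angle $\vartheta$ independent of $R$, so $EL^2=4$. Hence
$$
q_4(0)=\frac{16}3-\frac83-\frac{10}3-\frac23=-\frac43,
$$
which proves \eqref{eq:expansion} for $J=3$.

Finally, for any $J\geq 3$, choose $\mu$ with $p(\mu,z_{1-\alpha/2})<1-\alpha$. By right continuity, $p(\mu,c)<1-\alpha$ for some $c>z_{1-\alpha/2}$. Step 1 gives $\Pi_J(c,1)<1-\alpha$. Since $\Pi_J$ is non-decreasing in $c$, we get $c_J(1)\geq c$.
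\end{proof}

The next lemma is the core of Theorem \ref{theo:main}. Fix $\rho\in(0,1]$ and $s\in\mathbb R$, and put
$$
\lambda=\sqrt\rho\,J^{1/4},\qquad \ell=\sqrt{2\log J},\qquad c=\lambda-\ell/2+s.
$$
Then $J$ is of order $\lambda^4$ and, for any fixed $d$,
\begin{equation}\label{eq:balance}
\frac{\rho\sqrt J}{c+\ell+d}=\frac{\lambda^2}{\lambda+\ell/2+s+d}=c-2s-d+o(1).
\end{equation}

\begin{lemma}\label{lem:gauss}
The following hold as $J\to\infty$.
\begin{enumerate}
\item Let $s>0$. Uniformly over problems \eqref{eq:Q} with at most $J$ coordinates, $|r_j|\leq\rho$ and $b_j\leq2/\lambda$,
$$P(Q\geq c)\leq1-\Phi(2s)+o(1).$$
\item Fix $\delta>0$. With $J$ coordinates, $a_j=J^{-1/2}$, $b_j=1/(c+\ell+2\delta)$ and $r_j=\min(\rho,1-1/J)$,
$$P(Q\leq c)\leq\Phi(2s+3\delta)+o(1).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Take any sequence of admissible parameters indexed by $J$. In both parts $b_j\leq2/\lambda$ for large $J$. We work on the event that $|G_j|\leq\ell$ and $|H_j|\leq\ell$ for all $j$. Its complement has probability at most $4J\{1-\Phi(\ell)\}\to0$.

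Lemma \ref{lem:sw} applies to $\cS_j$, with $\xi=(1+b_jH_j,G_j)$, $V_{aa}=b_j^2$, $V_{ab}=r_jb_j$ and $V_{bb}=1$. Denote the quantities \eqref{eq:wald} by $\widehat y_j$, $\varsigma_j$ and $f_j$. Then $f_j=1/b_j+H_j\geq\lambda/3$, and
\begin{align}
\widehat y_j&=G_j-b_jG_jH_j+b_j^2G_jH_j^2+O(b_j^3|G_jH_j^3|),\nonumber\\
\varsigma_j&=1-b_j(r_jG_j+H_j)+O\{b_j^2(G_j^2+H_j^2)\}.\label{eq:se}
\end{align}
Put $\beta_j=r_jb_j$ and $\Gamma=a^\top G\sim N(0,1)$. We obtain
\begin{equation}\label{eq:sums}
a^\top\widehat y=\Gamma-a^\top\beta+O_P(1/\lambda),\qquad
\sum_ja_j\beta_j\varsigma_j=a^\top\beta+O_P(1/\lambda).
\end{equation}
Indeed, $G_jH_j-r_j$, $G_jH_j^2$ and $r_jG_j+H_j$ have mean zero, so the sums involving them have variance $O(\lambda^{-2})$. The remainders are bounded by variables with mean $O(\lambda^{-3}\sum_j|a_j|)$, and $\sum_j|a_j|\leq\sqrt J=O(\lambda^2)$.

Define
$$
\omega^2=\sum_ja_j^2\varsigma_j^2,\qquad u_j=a_j\varsigma_j/\omega,\qquad T=a^\top\widehat y/\omega.
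$$
Then $\|u\|=1$, $\omega=1+O(\ell/\lambda)$ and $u_j=a_j\{1+O(\ell/\lambda)\}$. Under the substitution $y_j=\widehat y_j-\varsigma_jv_j$, the constraint $a^\top y=0$ becomes $u^\top v=T$. We call such a vector $v$ feasible.

\emph{Part 1.} Coordinates with $a_j=0$ can be deleted, by taking $v_j=0$. So assume that all $a_j\neq0$. Passing to a subsequence, we may also assume that $P(Q\geq c)\geq p_0$ for some $p_0>0$. Fix $0<\delta<s/2$.

We first show that almost all the instruments must have strength at least $c+\ell-2\delta$. Call $j$ \emph{light} if $|a_j|\leq\lambda^{-5/4}$. At most $\lambda^{5/2}$ indices are not light.

If $|T|\leq\lambda/6$, the feasible vector $v=Tu$ has $|v_j|/f_j\leq1/2$, and Lemma \ref{lem:sw} gives $Q\leq\lambda/3<c$. Suppose instead that $|T|>\lambda/6$ and that $f_j\leq c-\delta$ for a light $j$. Take $v_j=T/u_j$ and all other coordinates zero. Then $|v_j|\geq\lambda^{9/4}/12$, so for large $J$
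$$
Q\leq\frac{f_j}{1-f_j/|v_j|}\leq(c-\delta)\{1+O(\lambda^{-5/4})\}<c.
$$
Thus $Q\geq c$ forces $f_j>c-\delta$ for every light $j$. By independence, for large $J$,
\begin{equation}\label{eq:product}
\prod_{j\text{ light}}\Phi(1/b_j-c+\delta)\geq p_0/2 .
\end{equation}
Each factor is at least $p_0/2$, so $1/b_j\geq c-O(1)$ for all light $j$. Also, \eqref{eq:product} implies
$\sum_{j\text{ light}}\{1-\Phi(1/b_j-c+\delta)\}\leq\log(2/p_0)$. The number of light indices with $1/b_j<c+\ell-2\delta$ is therefore at most
$$
\frac{\log(2/p_0)}{1-\Phi(\ell-\delta)}=O(J\ell e^{-\delta\ell})=o(J/\ell).
$$
For each of them, $b_j^2$ exceeds $(c+\ell-2\delta)^{-2}$ by $O(\ell/\lambda^3)$. The indices that are not light contribute at most $4\lambda^{1/2}$ to $\|b\|^2$. Hence
$$
\|b\|^2\leq\frac{J}{(c+\ell-2\delta)^2}+o(\lambda).
$$
The first term is of order $\lambda^2$. Taking square roots and using \eqref{eq:balance}, for large $J$ we get
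\begin{equation}\label{eq:beta}
\|\beta\|\leq\rho\|b\|\leq\kappa:=c-2s+3\delta .
\end{equation}

We now remove the bias of each coordinate separately. Let $t=T+u^\top\beta$ and $v=tu-\beta$. This vector is feasible, and $t=\Gamma+o_P(1)$ by \eqref{eq:sums}. Moreover
$$
\Big(\sum_jv_j^4\Big)^{1/2}\leq2t^2+2\Big(\sum_j\beta_j^4\Big)^{1/2}\leq2t^2+8\sqrt J/\lambda^2=O_P(1).
$$
So, with probability tending to one, $|v_j|/f_j\leq1/2$ for all $j$. Lemma \ref{lem:sw} then gives $|\cS_j(y_j)|\leq|v_j|+6v_j^2/\lambda$, and hence
$$
Q\leq\|v\|+O_P(1/\lambda)=\|\Gamma a-\beta\|+o_P(1).
$$
Let $\Gamma'=-\Gamma$ if $a^\top\beta\geq0$ and $\Gamma'=\Gamma$ otherwise. This variable is standard normal. By \eqref{eq:beta},
$$
\|\Gamma a-\beta\|\leq\{\kappa^2+2\kappa\max(\Gamma',0)+\Gamma^2\}^{1/2}\leq\kappa+\max(\Gamma',0)+\frac{\Gamma^2}{2\kappa}.
$$
Therefore $P(Q\geq c)\leq1-\Phi(2s-4\delta)+o(1)$. Let $\delta\downarrow0$.

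\emph{Part 2.} Averaging the square of \eqref{eq:se} gives $\omega^2=1+O_P(\lambda^{-2})$. By \eqref{eq:sums} and \eqref{eq:balance},
\begin{equation}\label{eq:T}
T=\Gamma-(c-2s-2\delta)+o_P(1).
\end{equation}
Also $f_j\geq c+2\delta$ and $0<u_j=O(\lambda^{-2})$. Suppose $Q\leq c$. Then there is a feasible $v$ for which the numbers $x_j=|\cS_j(y_j)|$ satisfy $\|x\|\leq c+\delta$. The first inequality of Lemma \ref{lem:sw} gives $|v_j|\leq x_j+x_j^2/(f_j-x_j)$, so
$$
|T|\leq\sum_ju_jx_j+\sum_j\frac{u_jx_j^2}{f_j-x_j}.
$$
If $\max_jx_j\leq3c/4$, the first sum is at most $c+\delta$. The second is $O(1/\lambda)$, because $f_j-x_j\geq c/4$. If $\max_jx_j>3c/4$, the first sum is at most $\{(c+\delta)^2-9c^2/16\}^{1/2}+O(1/\lambda)\leq0.7c$. The second is $O(1)$, because $f_j-x_j\geq\delta$. In both cases $|T|\leq c+\delta+o(1)$. By \eqref{eq:T}, this requires $-\Gamma\leq2s+3\delta+o_P(1)$, which proves part 2.
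\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
In \eqref{eq:design} take $\mu=c+\ell+2\delta$, and choose $\gamma$ so that $r=\min(\rho,1-1/J)$. Lemma \ref{lem:design} and part 2 of Lemma \ref{lem:gauss} give $\Pi_J(c,\rho)\leq\Phi(2s+3\delta)+o(1)$. Letting $\delta\downarrow0$ proves the first assertion.

For the reverse inequality let $s>0$, fix a large $J$, and take any $\rho$-regular sequence. It suffices to bound the coverage along a further subsequence of an arbitrary subsequence. We suppress the index $j$ where possible. Changing the signs of $\psi$ and $\widehat\psi$ affects neither $\varphi$ nor $|S|$, so assume $E\psi_a>0$. Put
$$
\sigma_n=\|(-\varphi(P_n),1)\|_\Sigma,\qquad w_n=\frac{(-\varphi(P_n),1)^\top}{\sigma_n},\qquad
e=\frac{(1,0)^\top}{\Sigma_{aa}^{1/2}},\qquad \mu_n=\sqrt n\,e^\top E\psi .
$$
Along a subsequence, in every experiment, $w_n\to w$ and $\mu_n\to\mu_j\in[0,\infty]$. Since $w_n^\top E\psi=0$, the pair $(w_n^\top\xi,\ e^\top\xi-\mu_n)$ converges in distribution to a normal pair $(G_j,H_j)$ with standard marginals and correlation $r_j=e^\top\Sigma w$. Condition \ref{cond} gives $|r_j|\leq\rho$. Note that $w^\top m=0$, and that $e^\top m=0$ when $\mu_j<\infty$. The hypotheses of Proposition \ref{prop} hold with probability tending to one. Let $\mathcal W=\{j:\mu_j<\lambda/2\}$.

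Suppose first that $\mathcal W$ contains two indices $j$ and $k$. Then $(f_j,f_k)$ converges in distribution to $(|\mu_j+H_j|,|\mu_k+H_k|)$. By part 1 of Proposition \ref{prop},
\begin{equation}\label{eq:case1}
\liminf_nP\{\tau\in C_n(c)\}\geq P\{\lambda/\sqrt2+(H_j^2+H_k^2)^{1/2}<c\}.
\end{equation}

Suppose next that $\mathcal W$ has at most one element. For $j\in\mathcal W$ take $\theta_j=\varphi(P_{j,n})$, so that $S_j(\theta_j)$ converges to $G_j$. For $j\notin\mathcal W$ put $k_{j,n}=\sigma_n/(\sqrt nE\psi_a)$ and $b_j=1/\mu_j\leq2/\lambda$. Then
$$
S_j\{\varphi(P_{j,n})+k_{j,n}y\}=\frac{w_n^\top\xi-y\,e^\top\xi/\mu_n}{\|w_n-ye/\mu_n\|_V}.
$$
Using a Skorokhod representation and $(w-b_jye)^\top m=0$, this converges to $\cS_j(y)$, uniformly near any $y$ at which $\cS_j$ is defined.

Along a further subsequence, the vector $k_n=(k_{j,n})_{j\notin\mathcal W}$ satisfies $k_n/\|k_n\|\to a$. Any $y$ with $a^\top y=0$ is the limit of its projections $y_n$ onto $k_n^\perp$. The effects $\varphi(P_{j,n})+k_{j,n}y_{j,n}$, together with the one chosen for $\mathcal W$, average exactly to $\tau$. Let $Q$ be defined by \eqref{eq:Q} with the coordinates outside $\mathcal W$. Fatou's lemma gives, for $0<\delta<s$,
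\begin{equation}\label{eq:case2}
\liminf_nP\{\tau\in C_n(c)\}\geq P\Big(Q^2+\sum_{j\in\mathcal W}G_j^2<c^2\Big)\geq P(Q<c-\delta)-P(\chi^2_1>\delta c).
\end{equation}

Now let $J\to\infty$. The right side of \eqref{eq:case1} tends to one. By part 1 of Lemma \ref{lem:gauss}, with $s-\delta$ in place of $s$, the right side of \eqref{eq:case2} is at least $\Phi(2s-2\delta)-o(1)$. Both statements are uniform over regular sequences. Letting $\delta\downarrow0$ gives $\liminf_J\Pi_J(c,\rho)\geq\Phi(2s)$. The formula for $c_J(\rho)$ follows, because $\Pi_J$ is non-decreasing in $c$ and $z_{1-\alpha}>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro}]
If $\|k\|\leq c$ for all $k\in K$, then $C_n^K\subseteq C_n(c)$, which contradicts $c<c_J(\rho)$. So take $k\in K$ with $\|k\|>c$, and a vector $\sigma$ with positive entries such that $k^\top\sigma>c\|\sigma\|$. Rescale the outcomes so that $\sqrt n\,\varsigma_j\to\sigma_j$ in probability.

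At fixed laws $f_j\to\infty$ in probability. By Lemma \ref{lem:sw} and the intermediate value theorem, with probability tending to one there are $v_j^\pm=\pm k_j+o_P(1)$ such that $|S_j(\widehat\varphi_j-\varsigma_jv_j^\pm)|=k_j$. Hence
$$
J\sqrt n\,\mathrm{diam}\,C_n^K\geq2k^\top\sigma+o_P(1),\qquad
J\sqrt n\,\mathrm{diam}\,W_n(z_{1-\alpha/2})=2z_{1-\alpha/2}\|\sigma\|+o_P(1),
$$
and the result follows.
\end{proof}

\end{document}
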